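# Regularly Scheduled Best Response in Strongly Monotone Games Avoids the √N Factor Only at Exponential Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies best responses in $m$-strongly monotone games with $N$ agents, where each agent's gradient is $L$-Lipschitz in the other agents' actions. Simultaneous best response is known to converge if $m>L\sqrt{N-1}$. We ask how far this condition can be relaxed by choosing when the agents move. We show that a periodic schedule depending only on $N$ and $L/m$ converges whenever $m>L$, and that no undamped schedule has a better threshold. We then prove that this gain costs exponential time for regular schedules, in which each agent updates at its own roughly constant rate, possibly with damping. For $L/m$ bounded away from one from below, fixed regularity and large $NL^2/m^2$, the optimal worst-case time to halve the distance to equilibrium is $2^{\Theta(NL^2/m^2)}$. The lower bound uses an explicit quartic game with planar actions. It also gives a stretched-exponential lower bound for independent random turns with fixed probabilities.

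## 1 Introduction

Strongly monotone games have a unique Nash equilibrium (Rosen, 1965) and are a standard setting for multi-agent learning. Anonymous (n.d.) compares several algorithms in these games. Gradient descent converges for every $m>0$, whereas the guarantee for simultaneous best response, Theorem 4 of that paper, requires $m>L\sqrt{N-1}$. Wang et al. (2023) support the tightness of this condition with two-agent experiments. With two agents, however, the condition reads $m>L$, so those experiments say nothing about the factor $\sqrt{N-1}$.

Other update orders have been studied as well. Scutari et al. (2014) prove convergence of asynchronous best response under a matrix condition that makes the best-response map a contraction. Parise & Ozdaglar (2019) show that strong monotonicity alone is insufficient for simultaneous or sequential updates. The closest work is Ghosh (2026), on continuous-time best response with agent-specific speeds. For every choice of speeds, Ghosh proves convergence in strongly monotone games with bilinear interactions, and constructs nonlinear ones with two or three agents that have an attracting periodic orbit. That nonconvergence result places no restriction on $L/m$.

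In this paper, we consider the range $L<m\le L\sqrt{N-1}$, where each best response is a contraction but the joint map need not be. We first show that a periodic schedule converges throughout this range, for nonlinear games with constraints. Stabilization by separating time scales is an old idea (Fisher & Fuller, 1958; Leslie & Collins, 2003). Here it gives a global guarantee with an exact threshold that does not depend on $N$.

Our main result is a matching lower bound on the separation. For $L\le m$, we construct a game in which best response fails as soon as order $m^2/L^2$ agents update at comparable rates, whatever their order of play. A regular schedule that converges in every game must therefore spread its rates over a ratio of $2^{\Omega(NL^2/m^2)}$. Consequently, for regular schedules that halve the distance in time polynomial in $N$, the condition $m>L\sqrt{N-1}$ can be improved by a factor of order $\sqrt{\log N}$ and no more. We do not prove a lower bound for arbitrary irregular schedules.

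Section 2 defines the model. Section 3 gives the convergent schedule, Section 4 gives the lower bound, and Section 5 treats random turns. Section 6 concludes. The longer proofs are in the Appendix.

## 2 Problem Definition

There are $N\ge2$ agents. Agent $i$ chooses $x_i$ in a nonempty compact convex subset $\mathcal X_i$ of a Euclidean space. Its loss $\mathcal C_i(x_i,x_{-i})$ is continuous, and is convex and differentiable in $x_i$. The gradient $F_i=\nabla_i\mathcal C_i$ is continuous on $\mathcal X=\prod_i\mathcal X_i$. For $m,L>0$, let $\mathcal G(N,m,L)$ be the class of games satisfying the following two assumptions.

**Assumption 1.** *For all $x,x'\in\mathcal X$, $\sum_i\langle F_i(x)-F_i(x'),x_i-x_i'\rangle\ge m\|x-x'\|^2$.*

**Assumption 2.** *For each $i$ and $x_i$, the map $x_{-i}\mapsto F_i(x_i,x_{-i})$ is $L$-Lipschitz.*

Each such game has a unique Nash equilibrium $x^*$. Each loss is $m$-strongly convex in the agent's own action, so the best response $\mathrm{BR}_i(x_{-i})$ is unique and $(L/m)$-Lipschitz. We write
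$$\rho=L\sqrt N/m .$$

A *schedule* is an array of step sizes $\alpha_{i,t}\in[0,1]$. It generates the play
$$x_{i,t+1}=(1-\alpha_{i,t})x_{i,t}+\alpha_{i,t}\,\mathrm{BR}_i(x_{-i,t}),\qquad t=0,1,\dots \tag{1}$$
It is *undamped* if every step size is $0$ or $1$.

For $\Gamma\ge1$, a schedule is *$\Gamma$-regular*, with positive integer time scales $\tau_1,\dots,\tau_N$, if the step sizes of agent $i$ over any $\tau_i$ consecutive episodes sum to a number in $[1,\Gamma]$. Examples include:

- *periodic* schedules, where agent $i$ makes one undamped move every $\tau_i$ episodes, with arbitrary phase ($\Gamma=1$);
- constant agent-specific step sizes $\alpha_i>0$ ($\Gamma=2$, $\tau_i=\lceil1/\alpha_i\rceil$);
- repeated sweeps through the agents, in an order that may change between sweeps ($\Gamma=3$, $\tau_i=2N$).

The *halving time* of a schedule is the least $H$ such that
$$\|x_{t+H}-x^*\|\le\tfrac12\|x_t-x^*\|$$
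for every game in $\mathcal G(N,m,L)$, every starting episode $t$ and every $x_t\in\mathcal X$. If there is no such $H$, it is infinite. A finite halving time implies linear convergence.

## 3 Sufficient Conditions for Convergence of Scheduled Best Response

We first analyze a move by one group of agents, and then nest the groups.

### 3.1 A Single Group

For a set $S$ of agents, let $Z_S(x)$ be the profile obtained by fixing the actions outside $S$ as in $x$ and placing $S$ at the unique equilibrium of the resulting subgame. The next lemma controls how this equilibrium reacts to a best response from outside $S$. The size of $S$ does not appear in the bound.

**Lemma 1.** *Let $S$ and $B$ be disjoint. Let $x^+$ result from $x$ when the agents in $B$ best respond simultaneously. Put $z=Z_{S\cup B}(x)$ and $z'=Z_S(x^+)$. Then*
$$m\|z'-z\|^2\le L\sum_{i\in B}\|z'_{-i}-x_{-i}\|\,\|z_i'-z_i\|. \tag{2}$$

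*Proof.* The profiles $z$ and $z'$ agree outside $S\cup B$. The equilibrium conditions give $\langle F_i(z),z_i'-z_i\rangle\ge0$ for $i\in S\cup B$, and $\langle F_i(z'),z_i'-z_i\rangle\le0$ for $i\in S$. Assumption 1 therefore yields
$$m\|z'-z\|^2\le\sum_{i\in B}\langle F_i(z'),z_i'-z_i\rangle .$$
For $i\in B$ we have $z_i'=\mathrm{BR}_i(x_{-i})$, so $\langle F_i(z_i',x_{-i}),z_i'-z_i\rangle\le0$. Subtract these terms and apply Assumption 2. □

### 3.2 Nested Groups

**Theorem 1.** *The following hold.*

1. *Let $L\le\kappa m$ with $\kappa<1$. There is a periodic schedule, depending only on $N$, $L/m$ and $\kappa$, whose halving time is at most $2^{C_\kappa(1+\rho^2)}$. The constant $C_\kappa$ depends only on $\kappa$.*
2. *If $L\ge m$, there are a game in $\mathcal G(N,m,L)$ and an initial profile from which no undamped schedule converges to $x^*$.*

See Appendix 7.1 for the proof. Thus $m>L$ is the exact threshold for the best undamped schedule, for every $N$.

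**Remark 1.** The schedule divides the agents into groups of size of order $m^2/L^2$ and gives the groups geometrically increasing periods. Each agent only best responds to the current profile. The subgame equilibria are used in the analysis alone.

## 4 Necessary Conditions for Convergence of Regular Schedules

We now show that both the group size and the exponential cost are necessary for regular schedules.

### 4.1 A Single Time Scale

A *$\Gamma$-round* for a set $S$ is an interval of episodes over which the step sizes of each agent in $S$ sum to a number in $[1,\Gamma]$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $L\le m$ and $\Gamma\ge1$, and let $S$ be a set of $K$ agents with*
$$L\sqrt K\ge C_0\Gamma^3m. \tag{3}$$
*Then there are a game in $\mathcal G(N,m,L)$ and a profile $x_0\ne x^*$ such that, whenever episodes $0,\dots,T-1$ can be partitioned into $\Gamma$-rounds for $S$,*
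$$\|x_t-x^*\|\ge0.9\,\|x_0-x^*\|\qquad\text{for all }t\le T.$$
*The action sets are unit disks, and the losses are polynomials of degree at most four.*

The game is constructed in Appendix 7.2 and the theorem is proved in Appendix 7.3. One game works for all these schedules. In particular, the order and step sizes within each round may be chosen adaptively, with full knowledge of the game.

**Remark 2.** The losses combine a convex potential, which keeps the agents near their mean, with a weak zero-sum term, which pushes them around the origin. The principal axes of the potential's restoring force are tilted relative to the radial direction. A tangential push of size $\varepsilon$ therefore moves each best response outward by order $\varepsilon$. Responding to outdated actions costs only order $\varepsilon^2$ in radius. Agents who nearly match each other's planar actions also appear in a two-agent example of Ghosh (2026, Theorem 9.6).

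### 4.2 Multiple Time Scales

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for $L\le m$ and every $\Gamma$-regular schedule.*

1. *If $\frac1T\sum_{t=1}^T\|x_t-x^*\|^2\to0$ in every game of $\mathcal G(N,m,L)$ from every initial profile, then*
$$\frac{\max_i\tau_i}{\min_i\tau_i}\ge2^{\,c\rho^2/\Gamma^6-1}.$$
2. *The halving time is at least $2^{\,c\rho^2/\Gamma^6}/(6\Gamma)$.*

See Appendix 7.4 for the proof. Fix $\Gamma$ and $\kappa<1$, and suppose $L\le\kappa m$. By Theorems 1 and 3, the optimal halving time among $\Gamma$-regular schedules is
$$2^{\Theta(NL^2/m^2)}$$
once $NL^2/m^2$ is large enough. For example, it is $2^{\Theta(N)}$ when $m=2L$. It is polynomial in $N$ exactly when $m=\Omega\big(L\sqrt{N/\log N}\big)$.

**Remark 3.** The separation is also necessary for the continuous-time dynamics $\dot x_i=a_i(\mathrm{BR}_i(x_{-i})-x_i)$ studied by Ghosh (2026). Suppose the speeds in $S$ lie in $[a,2a)$. For small $\lambda$, the Euler scheme $\alpha_{i,t}=\lambda a_i$ has $3$-rounds of length $\lceil1/(\lambda a)\rceil$. The game in Theorem 2 does not depend on $\lambda$, and the vector field is Lipschitz, so the conclusion passes to the limit $\lambda\to0$. The counting argument of Appendix 7.4 then applies. For $L\le m$, convergence in all of $\mathcal G(N,m,L)$ requires $\max_i a_i/\min_i a_i\ge2^{\Omega(\rho^2)-1}$.

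## 5 A Lower Bound for Random Turns

Suppose that in each episode one agent is drawn independently, agent $i$ with probability $p_i$, and makes an undamped move. Such play need not be regular, but Theorem 2 still applies over long horizons.

**Theorem 4.** *There is an absolute constant $c'>0$ with the following property. Let $L\le m$, and let $T$ be a positive integer with $\ln(8NT)\le c'\rho^{2/7}$. For every probability vector $p$, there are a game in $\mathcal G(N,m,L)$ and a profile $x_0\ne x^*$ such that, with probability at least $1/2$,*
$$\|x_t-x^*\|\ge0.9\,\|x_0-x^*\|\qquad\text{for all }t\le T.$$

The proof is in Appendix 7.5. When $m=2L$, every choice of probabilities thus needs $\exp(\Omega(N^{1/7}))$ episodes in some game. We do not claim that this exponent is optimal.

## 6 Conclusion

Scheduling improves the condition for best response from $m>L\sqrt{N-1}$ to the exact threshold $m>L$ for undamped play. Among regular schedules, and away from that threshold, the optimal halving time is exponential in $NL^2/m^2$. The lower bound allows damping and holds for polynomial losses with planar actions. It remains open here whether an irregular schedule can be much faster on the whole class, and whether the lower bound holds for scalar actions.

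## References

Anonymous. No-regret learning in strongly monotone games converges to a Nash equilibrium. Manuscript under double-blind review, n.d.

M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proceedings of the Cambridge Philosophical Society*, 54, 1958.

A. Ghosh. Continuous best-response dynamics in concave games. arXiv:2612.39751, 2026.

D. S. Leslie and E. J. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. *Annals of Applied Probability*, 13(4), 2003.

F. Parise and A. Ozdaglar. A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis. *Games and Economic Behavior*, 2019. arXiv:1712.08277.

J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33:520–534, 1965.

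G. Scutari, F. Facchinei, J.-S. Pang, and D. P. Palomar. Real and complex monotone communication games. *IEEE Transactions on Information Theory*, 2014. arXiv:1212.6235.

Z. Wang, Y. Shen, M. M. Zavlanos, and K. H. Johansson. Convergence analysis of the best response algorithm for time-varying games. arXiv:2309.00307, 2023.

## 7 Appendix

### 7.1 Proof of Theorem 1

Partition the agents into groups $B_1,\dots,B_J$, and let $S_j=B_1\cup\dots\cup B_j$. For an integer $r\ge2$, define sequences of moves recursively. The sequence $W_0$ is empty. The sequence $W_j$ consists of $r$ *passes*, each being a simultaneous best response by $B_j$ followed by $W_{j-1}$.

We choose the groups, $r$, and $\eta\le1/4$ so that
$$\|W_j(x)-Z_{S_j}(x)\|\le\eta\,\|x-Z_{S_j}(x)\|\qquad\text{for all }j\text{ and }x. \tag{4}$$
For $j=0$ both sides vanish. Assume (4) for $j-1$. The point $z=Z_{S_j}(x)$ stays fixed during $W_j$. Consider a pass from $x$ to $x''$, and define $x^+$ and $z'$ as in Lemma 1, with $S=S_{j-1}$ and $B=B_j$. By induction,
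$$\|x''-z'\|\le\eta\|x^+-z'\|=\eta\|x_S-z'_S\|. \tag{5}$$

*Case $L\le m/6$.* Use groups of size at most $k=\lfloor m^2/(36L^2)\rfloor$, with $J=\lceil N/k\rceil\le1+72\rho^2$. Take $r=2$ and $\eta=1/4$. By (2) and Cauchy–Schwarz,
$$\|z'-z\|\le\frac{L\sqrt k}{m}\|z'-x\|\le\tfrac16\|z'-x\|.$$
Hence $\|z'-x\|\le\frac65\|x-z\|$. By (5),
$$\|x''-z\|\le\left(\tfrac14+\tfrac16\right)\|z'-x\|\le\tfrac12\|x-z\|.$$
Two passes give (4).

*Case $m/6<L\le\kappa m$.* Use singletons $B_j=\{j\}$, so $J=N\le36\rho^2$. Take $\eta=(1-\kappa)/4$, and put
$$a=\|z_j'-z_j\|,\qquad b=\|z_S'-z_S\|,\qquad b_0=\|x_S-z_S\|.$$
Lemma 1 gives $a^2+b^2\le\kappa a(b+b_0)$. If $a=0$, then $b=0$. Otherwise $2ab\le a^2+b^2$ gives $2b\le\kappa(b+b_0)$. In both cases $b\le\kappa b_0$ and $a\le\kappa(b+b_0)\le2b_0$. By (5),
$$\|x_S''-z_S\|\le b+\eta(b+b_0)\le\tfrac{1+\kappa}2\,b_0,\qquad \|x_j''-z_j\|=a\le2b_0.$$
After $r$ passes, the distance to $z$ is at most $3\left(\frac{1+\kappa}2\right)^{r-1}$ times its initial value. Choosing $r=r(\kappa)$ large enough gives (4).

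*The schedule.* Let $B_j$ move in the episodes
$$t\equiv J-j\pmod{Jr^{j-1}}.$$
This schedule is periodic. In episodes $nJ,\dots,nJ+J-1$, the groups with $r^{j-1}\mid n$ move in decreasing order of $j$. The schedule therefore executes $W_J$ once every $P=Jr^J$ episodes. By (4), each execution divides the distance to $x^*$ by at least four.

A single episode at most doubles that distance, because the moving group's joint best response has Lipschitz constant $L\sqrt{|B_j|}/m\le1$. Any $P(P+3)$ consecutive episodes contain at least $P+2$ complete executions and fewer than $2P$ other episodes. They multiply the distance by at most $2^{2P}4^{-(P+2)}<1/2$. The halving time is thus at most $P(P+3)\le2^{C_\kappa(1+\rho^2)}$.

*Second statement.* We use a centered version of an example in Wang et al. (2023). All action sets are $[-1,1]$, and
$$\mathcal C_1=m\left(\tfrac12x_1^2+x_1x_2\right),\qquad \mathcal C_2=m\left(\tfrac12x_2^2-x_1x_2\right),\qquad \mathcal C_i=\tfrac m2x_i^2\quad(i>2).$$
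This game belongs to $\mathcal G(N,m,L)$ for $L\ge m$, and $x^*=0$. Since $\mathrm{BR}_1=-x_2$ and $\mathrm{BR}_2=x_1$, undamped moves preserve $(x_1,x_2)\in\{-1,1\}^2$. □

### 7.2 Auxiliary Lemmas

Identify $\mathbb R^2$ with $\mathbb C$. Write $\mathbf i$ for the imaginary unit and $\langle p,q\rangle=\operatorname{Re}(\bar pq)$. Let $\mu\in(0,1/2)$ be a sufficiently small absolute constant, and set
$$\varepsilon=\mu/\Gamma^3,\qquad h=\mu\varepsilon .$$
Consider $K\ge9/h^2$ agents with actions in the closed unit disk. Define
$$y=\frac1K\sum_lx_l,\qquad y_{-i}=\frac1{K-1}\sum_{l\ne i}x_l,\qquad d_i=x_i-y,$$
$$v=\frac1K\sum_l|d_l|^2,\qquad w=\frac1K\sum_ld_l^2 .$$
Note that $|y|\le1$, $|d_i|\le2$ and $|w|\le v\le1$. The losses are
$$\mathcal C_i(x)=\frac12\sum_lf(y,d_l)+\frac h2|x_i|^2+\varepsilon\langle x_i,\mathbf iy_{-i}\rangle, \tag{6}$$
where
$$f(y,d)=\left(1+\frac{|y|^2}{10}\right)|d|^2+\frac1{40}\operatorname{Im}(d^2\bar y^2).$$
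They are invariant under a common rotation of all actions. Differentiating, and using $\sum_ld_l=0$, gives
$$F_i(x)=\left(1+\frac{|y|^2}{10}\right)d_i+\frac{\mathbf i}{40}\left(\bar d_iy^2-w\bar y\right)+\frac{vy}{10}+hx_i+\varepsilon\mathbf iy_{-i}. \tag{7}$$

**Lemma 2.** *The game (6) belongs to $\mathcal G(K,h,3/\sqrt K)$, and its equilibrium is $0$. Each loss is $\frac1{16}$-strongly convex in the agent's own action.*

*Proof.* Differentiate twice with respect to $(y,d)$ in a direction $(p,q)$. The function $|y|^2|d|^2$ gives
$$2|p|^2|d|^2+8\langle y,p\rangle\langle d,q\rangle+2|y|^2|q|^2,$$
and $d^2\bar y^2$ gives $2q^2\bar y^2+8dq\bar y\bar p+2d^2\bar p^2$. For $|y|\le1$, it follows that
$$f''\ge1.95|q|^2+0.15|pd|^2-|pd||q|\ge\tfrac14|q|^2,$$
where the last step uses $4\cdot1.7\cdot0.15>1$.

Since $y$ and $d_l$ are linear in $x$, the common first term of (6) is jointly convex. The last term contributes zero to the sum in Assumption 1, because $\sum_i\sum_{l\ne i}\langle u_i,\mathbf iu_l\rangle=0$ for every $u$. The game is therefore $h$-strongly monotone. Since $F(0)=0$, its equilibrium is $0$.

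A unit change in $x_i$ alone changes the vector $(d_l)_l$ by squared norm $1-1/K\ge1/2$. The own-action curvature is thus at least $\frac12\cdot\frac14\cdot\frac12=\frac1{16}$.

Finally, differentiate in a unit direction whose $i$-th component is zero. The derivatives of $y$ and $d_i$ have modulus at most $K^{-1/2}$. Those of $v$, $w$ and $y_{-i}$ have modulus at most $2K^{-1/2}$. The five terms of (7) then contribute at most
$$(1.5+0.2+0.3+0+2\varepsilon)K^{-1/2}\le3K^{-1/2}.\qquad\square$$

**Lemma 3.** *If $v\le\varepsilon$, then $|\mathrm{BR}_i(x_{-i})-y|\le35\varepsilon$ for every $i$.*

*Proof.* Replace $x_i$ by the feasible action $y_{-i}$. The new profile has $d_i=0$ and variance at most $v$. By (7), agent $i$'s gradient there has modulus at most $v/8+2\varepsilon$. Strong convexity gives $|\mathrm{BR}_i(x_{-i})-y_{-i}|\le2v+32\varepsilon$. At the original profile, $|y_{-i}-y|\le2/(K-1)\le\varepsilon$. □

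### 7.3 Proof of Theorem 2

Set $C_0=3/\mu^2$. Condition (3) and $L\le m$ imply $K\ge9/h^2$. Give the agents in $S$ the losses (6) multiplied by $m/h$, which does not change their best responses. Give every other agent the loss $\frac m2|x_i|^2$ on the unit disk. By Lemma 2 and (3), this game belongs to $\mathcal G(N,m,L)$, and $x^*=0$.

Start each agent in $S$ at $1/2$ and all others at $0$. From now on, all indices range over $S$. Put
$$\zeta=35\varepsilon,\qquad V=6\Gamma\zeta,\qquad\delta=34\Gamma^{3/2}\zeta .$$
Then $\delta^2=O(\mu\varepsilon)$. Here and below, implied constants are absolute and do not depend on $\mu$. We show that at the start of every round,
$$v\le V^2,\qquad\max_i|d_i|\le\delta,\qquad\min_i|x_i|\ge\tfrac12 . \tag{8}$$
This holds initially. Consider a round that starts in (8), and relabel its profiles $x_0,\dots,x_n$.

*Step 1: the mean moves little.* Write $e_{i,t}=\mathrm{BR}_i(x_{-i,t})-y_t$. By (1),
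$$x_{i,t+1}-y_t=(1-\alpha_{i,t})d_{i,t}+\alpha_{i,t}e_{i,t}.$$
The variance is at most the mean squared distance to any point. Thus, while $v_t\le\varepsilon$, convexity and Lemma 3 give
$$v_{t+1}\le v_t-\frac1K\sum_i\alpha_{i,t}|d_{i,t}|^2+\frac{\zeta^2}K\sum_i\alpha_{i,t}. \tag{9}$$
By induction, $v_t\le V^2+\Gamma\zeta^2\le37\Gamma^2\zeta^2\le\varepsilon$ throughout the round, provided $\mu$ is small. So (9) and $|e_{i,t}|\le\zeta$ hold throughout.

Let $E=\frac1K\sum_{t<n}\sum_i\alpha_{i,t}|d_{i,t}|^2$ and $\Delta=\max_{t\le n}|y_t-y_0|$. We have $y_{t+1}-y_t=\frac1K\sum_i\alpha_{i,t}(e_{i,t}-d_{i,t})$. Summing (9) and applying Cauchy–Schwarz give, respectively,
$$E\le v_0-v_n+\Gamma\zeta^2,\qquad\Delta\le\sqrt{\Gamma E}+\Gamma\zeta . \tag{10}$$
In particular, $E\le37\Gamma^2\zeta^2$ and $\Delta\le8\Gamma^{3/2}\zeta$.

*Step 2: the agents stay together.* Every best response in the round lies within $\Delta+\zeta\le\delta$ of $y_0$. Each $x_{i,t}$ is a convex combination of $x_{i,0}$ and such best responses, so
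$$|x_{i,t}-y_0|\le\delta\qquad(0\le t\le n). \tag{11}$$
At $t=n$, the weight on $x_{i,0}$ is $\prod_t(1-\alpha_{i,t})\le\exp(-1)<1/2$. Hence
$$|x_{i,n}-y_0|\le\tfrac12|d_{i,0}|+\Delta+\zeta . \tag{12}$$
It follows that $|d_{i,n}|\le\delta/2+2\Delta+\zeta\le\delta$.

Suppose $v_n>V^2$. Then $v_n>v_0$, so (10) gives $E\le\Gamma\zeta^2$ and $\Delta\le2\Gamma\zeta$. By (12), $\sqrt{v_n}\le V/2+3\Gamma\zeta=V$, a contradiction. The first two parts of (8) are therefore preserved.

*Step 3: the agents stay away from the origin.* Rotate all actions so that $y_0=R$ is real and nonnegative. By (8), $R\ge1/2-\delta\ge0.4$. If $R>3/4$, then (11) already gives $|x_{i,n}|\ge1/2$.

Suppose $R\le3/4$. Every best response in the round then has modulus at most $3/4+\delta<1$, so (7) vanishes at the profile $(\mathrm{BR}_i(x_{-i,t}),x_{-i,t})$. All entries of that profile are within $\delta$ of $R$. Thus its $v$ and $|w|$ are at most $\delta^2$, and its deviation $d=d_i$ has modulus at most $2\delta$. Equation (7) becomes
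$$Ad+B\mathbf i\bar d+\varepsilon\mathbf iR=O(\delta^2+\varepsilon\delta+h)=O(\mu\varepsilon),$$
where $A=1+R^2/10$ and $B=R^2/40$. Its real and imaginary parts are
$$A\operatorname{Re}d+B\operatorname{Im}d=O(\mu\varepsilon),\qquad B\operatorname{Re}d+A\operatorname{Im}d=-\varepsilon R+O(\mu\varepsilon).$$
Since $RB\ge0.0016$ and $A^2\le1.21$, for small $\mu$ we obtain
$$\operatorname{Re}d=\frac{\varepsilon RB}{A^2-B^2}+O(\mu\varepsilon)\ge\frac{\varepsilon}{1000}.$$
Also $\mathrm{BR}_i(x_{-i,t})-y_{-i,t}=\frac K{K-1}d$. Therefore
$$\operatorname{Re}\mathrm{BR}_i(x_{-i,t})\ge\min_l\operatorname{Re}x_{l,t}+\frac\varepsilon{1000}. \tag{13}$$

At the start of the round, $|x_{i,0}|\ge1/2$, $|\operatorname{Im}x_{i,0}|\le\delta$ and $\operatorname{Re}x_{i,0}>0$. Hence
$$\operatorname{Re}x_{i,0}\ge\sqrt{1/4-\delta^2}\ge\tfrac12-2\delta^2 .$$
By (13) and induction, every action in the round has real part at least $\frac12-2\delta^2$. Every best response has real part at least $\frac12-2\delta^2+\varepsilon/1000$. The best responses carry at least half the weight in $x_{i,n}$, so
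$$\operatorname{Re}x_{i,n}\ge\tfrac12-2\delta^2+\frac\varepsilon{2000}\ge\tfrac12$$
for small $\mu$. This proves (8) for the next round.

By (8) and (11), every agent in $S$ has modulus at least $1/2-2\delta\ge0.45$ at all times up to $T$. Hence $\|x_t-x^*\|\ge0.45\sqrt K$, while the initial distance is $0.5\sqrt K$. □

### 7.4 Proof of Theorem 3

Let $K_0=64C_0^2\Gamma^6m^2/L^2$ and $c=1/(64C_0^2)$, so that $N/K_0=c\rho^2/\Gamma^6$. Sort the agents into classes $\{i:\tau\le\tau_i<2\tau\}$, where $\tau=2^l\min_i\tau_i$ and $l=0,1,\dots$.

For an agent in such a class, an interval of $2\tau$ episodes contains a window of length $\tau_i$ and is covered by two such windows. The interval is therefore a $2\Gamma$-round for the class. If a class has at least $K_0$ members, Theorem 2 gives a game in which time-average convergence fails. Under the hypothesis of the first statement, we must then have
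$$N\le K_0\left(1+\log_2\frac{\max_i\tau_i}{\min_i\tau_i}\right),$$
which proves that statement.

For the second, we may assume that the halving time $H$ is finite, so the first statement applies. Let $i$ have the largest time scale. Use the losses $\frac m2x_l^2$ on $[-1,1]$, and start with only agent $i$ away from zero. Over any $H$ episodes, the distance is multiplied by $\prod_t(1-\alpha_{i,t})\ge1-\sum_t\alpha_{i,t}$. Every such window must therefore have $\sum_t\alpha_{i,t}\ge1/2$. Regularity gives $\lfloor\tau_i/H\rfloor\le2\Gamma$, and so
$$H\ge\frac{\tau_i}{3\Gamma}\ge\frac{2^{c\rho^2/\Gamma^6}}{6\Gamma}.\qquad\square$$

### 7.5 Proof of Theorem 4

Suppose some $p_i\le1/(2T)$. Use the decoupled game of Appendix 7.4, with only agent $i$ away from zero. With probability at least $1/2$, that agent does not move in the first $T$ episodes, and the distance stays unchanged.

Otherwise, put $\Lambda=\ln(8NT)$. The probabilities lie in at most $\log_2(4T)\le2\Lambda$ dyadic intervals $(q,2q]$ with $q\le1/2$. One of these intervals contains the probabilities of a set $S$ of $K\ge N/(2\Lambda)$ agents.

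Divide time into intervals of length $\lceil\Lambda/q\rceil$. In each interval, the number $X$ of moves by a given agent in $S$ is binomial with mean in $[\Lambda,3\Lambda]$. Hence
$$\Pr(X=0)\le e^{-\Lambda},\qquad\Pr(X>7\Lambda)\le e^{-7\Lambda}\,\mathbb Ee^X\le e^{-7\Lambda+3(e-1)\Lambda}\le e^{-\Lambda}.$$
With probability at least $1-2NTe^{-\Lambda}=3/4$, the first $T$ intervals are all $7\Lambda$-rounds for $S$. They cover the first $T$ episodes.

Condition (3) with $\Gamma=7\Lambda$ holds if $\rho^2\ge2\cdot7^6C_0^2\Lambda^7$. This follows from the hypothesis with $c'=(2\cdot7^6C_0^2)^{-1/7}$. The game of Theorem 2 does not depend on the realized turns, so that theorem completes the proof. □
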